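# A Short Proof That Market Growth Amortizes the Cost of Balanced Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A data marketplace can require its sellers to supply demographically balanced datasets. Chaintreau, Maio, and Ziani studied what this requirement costs. Their main theorem says that every participant's relative loss vanishes once demand for even one group grows without bound. Their proof derives production formulas and participation thresholds with and without the requirement, and then compares the resulting utilities.

We prove the theorem in three short steps, without computing an equilibrium. Under Shapley payments, each of $M$ sellers can secure almost a $1/M$ share of the largest possible revenue by producing one large balanced dataset. These shares nearly exhaust the revenue, and the theorem follows. The proof uses no derivatives and no symmetry of strategies. It also repairs a gap, since the original production formulas need not describe Nash equilibria when there are several sellers.

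## 1 Introduction

When training data is produced for profit, its demographics follow demand and cost. A group whose data is expensive to collect, or of little commercial interest, may receive few samples or none. A marketplace can respond by accepting only datasets in which the groups appear in prescribed proportions, but sellers must then pay for samples they would not have chosen to produce.

Chaintreau, Maio, and Ziani [4] modeled this trade-off. They found that the requirement can shut down a small market, while in a growing market its relative cost tends to zero for the marketplace, the sellers, and the buyers. We call the second result the *amortization theorem* [4, Theorem 6.1].

Their route to it passes through a full description of the market. With and without the requirement, they argue that all sellers act alike, solve first-order conditions, compute participation thresholds, and show that production diverges. They then expand each utility. The final limits retain none of this detail, which suggests a question: *can amortization be proved without knowing what the sellers produce?*

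It can. The Shapley value pays a seller its expected marginal contribution when the sellers arrive in random order, and each seller comes first with probability $1/M$. A seller with a large balanced dataset therefore collects nearly $1/M$ of the largest possible revenue, whatever its rivals do. In a large market this dataset is comparatively cheap, and it is allowed with or without the requirement. Since all $M$ sellers have this option, each earns almost exactly that share at any equilibrium.

**Summary of contributions.**

- We prove the amortization theorem from this single deviation (Theorem 5.1). The whole proof is Appendix A.2, and it uses only the definition of the model.
- We show that the production formulas behind the original proof can fail to be best responses (Example 4.1). Our proof covers the actual equilibria, which always exist (Proposition 4.1). It also covers the profiles given by those formulas (Corollary 5.1).
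- The same three steps give a convergence rate. They also allow unequal costs, general learning curves, and transfer of learning between groups (Section 6).

**Paper organization.** Section 2 credits earlier work, and Section 3 sets out the model. Section 4 concerns its equilibria and is not needed for the main proof. Sections 5 and 6 state the theorem and its extensions, and Section 7 discusses their scope. Appendix A contains the proofs.

## 2 Related Literature

The model and the amortization theorem are due to Chaintreau, Maio, and Ziani [4], who build on the marketplace of Agarwal, Dahleh, and Sarkar [1]. A version of the result was announced in a 2023 workshop paper [3], of which we have seen only the abstract. The proof in [4] is the only earlier one known to us.

Our tools are classical. The random-order description of the payments is Shapley's [8]. The consequence that a player in a monotone game receives at least $1/M$ of its stand-alone value is folklore. Bounding all equilibria by adding up one deviation inequality per player is the standard method for the price of anarchy, as in Vetta [10] and Roughgarden [7]. Bachrach, Syrgkanis, and Vojnović [2] give such efficiency bounds for collaborators who share the value of a project. What we add is the observation that here one deviation is feasible in both scenarios and is asymptotically tight. It therefore determines each seller's profit as well as the total.

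Our existence statement is a direct application of the potential of Hart and Mas-Colell [5], whose connection to potential games is developed by Monderer and Shapley [6] and Ui [9].

## 3 Online Data Market Model

We work in the *quasi-symmetric* setting of [4], in which the amortization theorem is stated.

### 3.1 Datasets and sellers

There is a finite set $G$ of groups, and a dataset is a vector in $\mathbb R_{\ge0}^G$ of sample counts. Seller $j\in[M]$ produces a dataset $x^{(j)}$ at cost $\kappa^{\top}x^{(j)}$, where every $\kappa_g>0$. A set $T$ of sellers holds $x^{(T)}=\sum_{j\in T}x^{(j)}$.

### 3.2 Data demand and the buyers

Training on $n$ samples of a group gives accuracy

$$\mathcal G(n)=(Z-\alpha n^{-\beta})_+,\qquad \mathcal G(0)=0,$$

on that group, where $Z,\alpha,\beta>0$. This function is nondecreasing, stays strictly below $Z$, and tends to $Z$. Buyer $i\in[N]$ values a unit of accuracy on group $g$ at $\mu_{i,g}\ge0$.

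### 3.3 Market mechanics and the marketplace

The marketplace posts a price $p_g>0$ per unit of accuracy for each group. A buyer who bids at least $p_g$ receives, and pays for, the accuracy $\mathcal G(x_g^{([M])})$. Other buyers receive and pay nothing for that group. Bidding one's value is thus a dominant strategy. With truthful bids, an aggregate dataset $x$ brings in revenue

$$F(x)=\sum_{g\in G}\rho_g\,\mathcal G(x_g),\qquad\text{where }\rho_g=p_g\cdot|\{i:\mu_{i,g}\ge p_g\}|.$$

Prices that maximize each $\rho_g$ are optimal whatever the sellers produce. We write

$$R=\sum_{g\in G}\rho_g,$$

so that revenue never exceeds $ZR$.

Revenue is divided by the Shapley value. Order the sellers uniformly at random and let $T_j$ be the set of sellers before $j$. Seller $j$ is paid

$$\varphi_j=\mathbb E\big[F(x^{(T_j)}+x^{(j)})-F(x^{(T_j)})\big].\tag{1}$$

This is the rule of [4] summed over buyers and groups, because $\Pr[T_j=T]=|T|!\,(M-|T|-1)!/M!$ for $T\subseteq[M]\setminus\{j\}$.

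### 3.4 Market outcomes: utilities and equilibria

The utilities of the marketplace, seller $j$, and buyer $i$ are

$$w=F(x^{([M])}),\qquad v_j=\varphi_j-\kappa^{\top}x^{(j)},\qquad u_i=\sum_{g\in G}(\mu_{i,g}-p_g)_+\,\mathcal G(x_g^{([M])}).\tag{2}$$

As in [4], we consider Nash equilibria in which bids are truthful and the prices maximize each $\rho_g$. These choices are best responses to all datasets. An *equilibrium* is therefore a profile of datasets from which no seller can profitably deviate.

### 3.5 Fairness in the data market

Fix a target vector $\gamma$ with $\sum_g\gamma_g=1$ and $\gamma_{\min}=\min_g\gamma_g>0$. In the *baseline scenario*, sellers may produce any dataset. In the *intervention scenario*, the marketplace accepts only the *balanced* datasets $n\gamma$ with $n\ge0$. A rejected dataset is worse than producing nothing, so sellers choose among the balanced ones.

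A superscript $f$ marks utilities under the intervention. As in the theorem of [4], the two scenarios are compared at the same price vector $p$.

## 4 Data market equilibria

We first record that statements about all equilibria are not vacuous.

**Proposition 4.1.** *Both scenarios have an equilibrium, for every set of buyers.*

Appendix A.1 proves this by maximizing a potential.

The analysis in [4] relies on closed forms for production. For the baseline, its Lemma 4.1 says that if group $g$ is served, each seller produces $\frac1M(\rho_g\alpha\beta/\kappa_g)^{1/(\beta+1)}$ samples of it. The derivation substitutes $x^{([M])}=Mx^{(j)}$ before differentiating in $x^{(j)}$. This moves all sellers at once, so it gives the first-order condition for their *joint* profit. An individual seller may still gain by deviating.

**Example 4.1.** Take one group, two sellers, $Z=\alpha=\beta=\kappa=1$, and $\rho=100$. The formula prescribes 5 samples each. If seller 2 produces 5 and seller 1 produces $s$, then

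$$v_1=50\big[\mathcal G(s)+\mathcal G(s+5)-\mathcal G(5)\big]-s.$$

This equals $40$ at $s=5$ and $125/3>40$ at $s=10$. With one group the scenarios coincide, so the example also applies to the intervention formula [4, Lemma 4.2].

The amortization theorem is true nonetheless, and our proof needs no replacement for these formulas.

## 5 One balanced deviation amortizes the cost of fairness

Fix $M$, $G$, $\mathcal G$, $\kappa$, $\gamma$, and an infinite sequence of buyers. The $N$-th market contains the first $N$ buyers. Prices, $R$, and all utilities depend on $N$.

**Theorem 5.1** (Amortization; [4, Theorem 6.1]). *Suppose that $\max_{p_g}\rho_g\to\infty$ as $N\to\infty$ for some group $g$. For each $N$, choose any equilibrium of each scenario. Then*

$$\frac{w^f}{w}\to1\qquad\text{and}\qquad\frac{v_j^f}{v_j}\to1\quad\text{for every seller }j.$$

*Moreover, there is a sequence $\delta_N\to0$ such that*

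$$u_i^f\ge(1-\delta_N)\,u_i\quad\text{for every buyer }i\le N.$$

Appendix A.2 gives the proof. The buyers' conclusion is written in [4] as $\lim u_i^f/u_i\ge1$. Our inequality implies this whenever the limit exists. It is also uniform over buyers, and it remains meaningful when $u_i=0$ or the ratio oscillates.

The conclusion also holds if sellers follow the formulas of [4].

**Corollary 5.1.** *The conclusions of Theorem 5.1 hold if, in each scenario, the sellers produce equal shares of a feasible dataset $x$ maximizing $F(x)-\kappa^{\top}x$. For large $N$, the profiles used in the proof of [4, Theorem 6.1] are of this kind.*

Only one line of the proof changes; see Appendix A.3.

## 6 The same deviation gives a rate and tolerates transfer

Tuning the size of the deviation shows how quickly the cost disappears.

**Corollary 6.1.** *In Theorem 5.1, the quantities $|w^f/w-1|$ and $|v_j^f/v_j-1|$ are $O(R^{-\beta/(\beta+1)})$, and $\delta_N$ can be taken to satisfy the same bound.*

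See Appendix A.4. The same exponent is implicit in the expansions that [4] obtains for its closed-form profiles.

The absence of transfer between groups is listed in [4] as a limitation. Our argument does not depend on it. Suppose that accuracy on group $g$ is a function $\mathcal G_g(x)$ of the whole aggregate dataset, the same for all buyers, and replace $\mathcal G(x_g)$ by $\mathcal G_g(x)$ throughout Section 3.

**Corollary 6.2.** *Let each $\mathcal G_g:\mathbb R_{\ge0}^G\to[0,Z_g)$ be nondecreasing in every coordinate, with $\mathcal G_g(0)=0$ and $\mathcal G_g(t\gamma)\to Z_g$ as $t\to\infty$. Let each seller have its own fixed positive cost vector $\kappa^{(j)}$. Then Theorem 5.1 still holds for every choice of equilibria.*

Appendix A.5 lists the changes to the proof.

## 7 Limitations and Discussion

Our statement makes explicit three points that are implicit in [4]. None can simply be dropped.

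- **The target is positive.** The definition in [4] permits $\gamma_g=0$, but its proof of amortization uses $\gamma_g^{-\beta}$ for every group. If buyers value only a group with $\gamma_g=0$, then $w^f=0$ and the theorem fails.
- **Prices maximize each $\rho_g$.** This is the pricing rule of [4, Fact 4.2]. Without it, prices above all values together with zero production form a Nash equilibrium for every $N$.
- **A buyer's ratio need not have a limit.** If all buyers have the same values, they have no surplus and the ratio is $0/0$. Appendix A.6 gives a market in which the ratio is defined but oscillates.

The method also has limits. It keeps the number of sellers fixed, as the original theorem does, and it does not locate the threshold at which a small market forms.

The proof does isolate what the payment rule contributes to amortization. The rule must pay out no more than the revenue, and it must give each seller at least $1/M$ of what that seller's data would earn alone. Any rule with these two properties satisfies Theorem 5.1 at all of its equilibria, by the same proof.

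## References

[1] A. Agarwal, M. Dahleh, and T. Sarkar. A marketplace for data: An algorithmic solution. *ACM Conference on Economics and Computation*, 701–726, 2019.

[2] Y. Bachrach, V. Syrgkanis, and M. Vojnović. Incentives and efficiency in uncertain collaborative environments. arXiv:1308.0990, 2013.

[3] A. Chaintreau, R. Maio, and J. Ziani. Addressing the cost of fairness in a data market over time. *NeurIPS Workshop on Algorithmic Fairness through the Lens of Time*, 2023.

[4] A. Chaintreau, R. Maio, and J. Ziani. The cost of balanced training-data production in an online data market. *ACM Web Conference*, 2025. Numbering follows arXiv:2501.19294.

[5] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica* 57(3):589–614, 1989.

[6] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior* 14(1):124–143, 1996.

[7] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62(5), 2015.

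[8] L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 307–317, 1953.

[9] T. Ui. A Shapley value representation of potential games. *Games and Economic Behavior* 31(1):121–135, 2000.

[10] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *IEEE Symposium on Foundations of Computer Science*, 416–425, 2002.

## A Proofs

### A.1 Proof of Proposition 4.1

Define

$$\Phi=\sum_{\emptyset\ne S\subseteq[M]}\frac{(|S|-1)!\,(M-|S|)!}{M!}\,F(x^{(S)})-\kappa^{\top}x^{([M])}.$$

Setting $S=T\cup\{j\}$ shows that the terms involving $x^{(j)}$ are the same in $\Phi$ and in $v_j$. Hence any maximizer of $\Phi$ over feasible profiles is an equilibrium.

In either scenario the feasible profiles form a nonempty closed set. The function $\Phi$ is continuous, and it tends to $-\infty$ as total production grows, because $F$ is bounded and every $\kappa_g>0$. So a maximizer exists. ∎

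### A.2 Proof of Theorem 5.1

The hypothesis gives $R\to\infty$. Steps 1 and 2 apply to an equilibrium of either scenario.

**Step 1: Each seller can secure its share.** The dataset $z=\sqrt R\,\gamma$ is balanced, so it is feasible in both scenarios. It costs $o(R)$. All its coordinates tend to infinity, so $F(z)=ZR-o(R)$.

Suppose seller $j$ deviates to $z$. With probability $1/M$ it comes first in (1) and contributes $F(z)$. Otherwise it contributes at least $0$, since $F$ is nondecreasing. The deviation is not profitable, so

$$v_j\ \ge\ \frac{F(z)}M-\kappa^{\top}z\ =\ \frac{ZR}M-o(R).\tag{3}$$

**Step 2: These shares exhaust the revenue.** In every order the contributions in (1) telescope to $w$. Costs are nonnegative, so

$$\sum_{j=1}^M v_j\ \le\ w\ \le\ ZR.\tag{4}$$

Summing (3) over all sellers now gives $w=ZR-o(R)$. Summing it over the sellers other than $j$ gives $v_j\le ZR/M+o(R)$. Thus $w/R\to Z$ and $v_j/R\to Z/M$ in both scenarios, and so $w^f/w\to1$ and $v_j^f/v_j\to1$.

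**Step 3: Balance carries accuracy to every group.** Let $n\gamma$ be the aggregate dataset under the intervention. No group has more than $n$ samples, so $\mathcal G(n)\ge w^f/R\to Z$. Since $\mathcal G$ is nondecreasing and stays below $Z$, this forces $n\to\infty$. Therefore

$$\delta_N:=1-\mathcal G(\gamma_{\min}n)/Z\ \to\ 0.$$

Every group has accuracy at least $(1-\delta_N)Z$ under the intervention and at most $Z$ in the baseline. By (2), a buyer weights these accuracies by the same nonnegative numbers in both scenarios. Hence $u_i^f\ge(1-\delta_N)u_i$. ∎

### A.3 Proof of Corollary 5.1

Appendix A.2 uses equilibrium only to obtain (3). Sellers with equal datasets receive equal payments, so here

$$v_j=\frac{F(x)-\kappa^{\top}x}{M}\ge\frac{F(z)-\kappa^{\top}z}{M},$$

which implies (3).

It remains to identify the maximizers. In the baseline the problem separates by group. The optimum is the stationary point $(\rho_g\alpha\beta/\kappa_g)^{1/(\beta+1)}$ if its profit is nonnegative, and $0$ otherwise. Under the intervention, Step 3 gives $n\to\infty$, so eventually every group has positive accuracy. Stationarity then reads

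$$n^{\beta+1}=\frac{\alpha\beta}{\kappa^{\top}\gamma}\sum_{g\in G}\rho_g\gamma_g^{-\beta}.$$

These are the production levels used in [4]. ∎

### A.4 Proof of Corollary 6.1

Take $z=t\gamma$ with $t=R^{1/(\beta+1)}$ in Step 1. Then $\kappa^{\top}z=O(t)$ and

$$ZR-F(z)\le R\alpha(\gamma_{\min}t)^{-\beta}=O(t).$$

Every $o(R)$ in Steps 1 and 2 becomes $O(t)$, so both ratios are $1+O(t/R)$.

In Step 3, for large $N$ we have $\alpha n^{-\beta}=Z-\mathcal G(n)\le Z-w^f/R=O(t/R)$. Hence $\delta_N\le\gamma_{\min}^{-\beta}\alpha n^{-\beta}/Z=O(t/R)$. Finally, $t/R=R^{-\beta/(\beta+1)}$. ∎

### A.5 Proof of Corollary 6.2

Put $V=\sum_g\rho_gZ_g=\Theta(R)$. The revenue function $F$ is still nondecreasing, with $F(0)=0$, $F\le V$, and $F(\sqrt R\,\gamma)=V-o(R)$. Steps 1 and 2 therefore hold with $V$ in place of $ZR$ and $\kappa^{(j)}$ in place of $\kappa$. They give $w/V\to1$ and $v_j/V\to1/M$ in both scenarios.

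For Step 3, we have $\max_g\mathcal G_g(n\gamma)/Z_g\ge w^f/V\to1$. The left side is nondecreasing in $n$ and always below $1$, so $n\to\infty$. The buyers' inequality follows as before with $\delta_N=1-\min_g\mathcal G_g(n\gamma)/Z_g\to0$. ∎

### A.6 A buyer whose utility ratio has no limit

Take one seller, two groups, $Z=\alpha=\beta=1$, $\kappa=(1,2)$, and $\gamma=(\frac12,\frac12)$.

For group 2, the buyers' values are $3,2,0,0,\dots$, so $p_2=2$ and $\rho_2=4$ when $N\ge2$. Since $4\mathcal G(n)\le n<2n$ for $n>0$, the baseline seller produces nothing for this group.

For group 1, buyer 1 has value 3 and every later buyer has value 1 or 2. Arrange these in blocks so long that the fraction of 2's is below $1/4$ infinitely often and above $3/4$ infinitely often. For large $N$, the optimal price $p_1$ is 1 along the first subsequence and 2 along the second. In all cases $\rho_1\ge N$.

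By Step 2 of Appendix A.2, baseline accuracy on group 1 tends to 1. By Step 3, both accuracies tend to 1 under the intervention. Thus

$$\frac{u_1^f}{u_1}=\frac{(3-p_1)+1}{3-p_1}+o(1),$$

which tends to $3/2$ along the first subsequence and to $2$ along the second.
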